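\documentclass[conference]{IEEEtran}

\usepackage{amssymb,amsmath,amsfonts,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{\mbox{\,$\blacksquare$}\par}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\lv}{\mathbf{1}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Bc}{\mathcal{B}}

\title{What If Updates Come in Bursts? Age-Optimal Switching for Renewal Arrivals with Nonincreasing Autocorrelation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a bufferless link that needs exactly $d\geq 2$ time slots to carry a status update. An update that finds the link busy is either skipped, or replaces the one in transmission. For Bernoulli arrivals, Wang, Feng and Yang showed that the average Age of Information (AoI) is minimized, among uniformly bounded policies, by a sequential switching policy with thresholds $\tau_1\geq\cdots\geq\tau_K$. We allow every renewal arrival process of positive rate whose autocorrelation is nonincreasing, and every nondecreasing age penalty that admits a finite cost. We prove that a sequential switching policy with finitely many thresholds is optimal among all online policies, both in expectation and almost surely, and that its windows $\tau_i-i$ are nonincreasing. We then show that this description is exact: every finite nonincreasing sequence of windows defines the only optimal stationary policy for some two-state Markov arrival process and some bounded penalty. For two-state Markov arrivals, sequential switching is optimal for all $d$ and all bounded penalties if and only if the correlation is nonnegative, and the same holds with ordered thresholds if and only if the correlation is zero.
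\end{abstract}

\section{Introduction}
Sensors that report events tend to produce their updates in bursts, which are separated by long silent periods. When the link to the monitor is slow, most updates in a burst cannot be sent, and the source has to choose among them without knowing when the burst will end. The quality of its choices can be measured by the Age of Information (AoI)~\cite{KYG}, i.e., the time elapsed since the newest update held by the monitor was generated. A survey of this metric can be found in~\cite{survey}.

For bufferless queues that always block or always preempt, the average AoI has been derived under Poisson arrivals in~\cite{NYS} and under renewal arrivals in~\cite{SU}. Gilbert-Elliott servers and samplers are analyzed in~\cite{BU}. When the source controls the generation of updates, optimal sampling without preemption has been characterized for general age penalties in~\cite{Sun,SunCyr}.

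Preemption has also been treated as a decision. Dropping rules are compared in~\cite{KAS}, and sources that generate updates at will are studied in~\cite{AYP,BaU,LIU1}. Reference~\cite{LUA} evaluates multiple-threshold rules under Bernoulli arrivals, and~\cite{Akar} tunes threshold and probabilistic rules under Poisson arrivals. Reference~\cite{LIU2} derives optimality equations for Poisson arrivals, random service times and nondecreasing penalties, and proves that a constant threshold is optimal for exponential service.

The closest work is that of Wang, Feng and Yang~\cite{WFY}, whose full proofs appear in~\cite{WFYJ}. They consider Bernoulli arrivals, a fixed transmission time and the average AoI. Within a class of uniformly bounded policies, they prove that the following rule is optimal. Count time slots from the last delivery, and replace an update that arrived in slot $i$ by one that arrives in slot $j$ when $i\leq K$ and $j\leq\tau_i$, where $\tau_1\geq\cdots\geq\tau_K$. Their analysis starts from the fact that the system regenerates at each delivery. This relies on memoryless arrivals, which are also assumed in the random arrival models of~\cite{LUA,Akar,LIU2}.

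In this paper, we keep the fixed transmission time and allow any renewal arrival process with a nonincreasing autocorrelation. This class contains Bernoulli arrivals, positively correlated two-state Markov arrivals, and all interarrival laws with a decreasing failure rate, including heavy-tailed ones. The difficulty is that a switch now changes the state of the arrival process at the next delivery, so that the intervals between deliveries cannot be optimized one at a time. We prove that the cost which one interval passes on to the future is a concave function of the elapsed transmission time. From this we obtain a multiple-threshold policy that is optimal among all online policies, for every nondecreasing penalty that admits a finite cost (Theorem~\ref{thm:main}). What is monotone in general is the window $\tau_i-i$, and the ordering of~\cite{WFY} is recovered in the Bernoulli case. We then show that the windows obey no further restriction (Theorem~\ref{thm:converse}), and determine the two-state Markov arrivals for which each structure holds for all $d$ and all bounded penalties (Theorem~\ref{thm:markov}). Outside the Markov family, we do not claim that our condition on the autocorrelation is necessary.

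\section{System Model and Problem Formulation}\label{sec:model}
Time is slotted. The $k$th update is generated and reaches the source at the beginning of slot $a_k=Y_1+\cdots+Y_k$, where the $Y_k$ are i.i.d.\ copies of a positive integer random variable $Y$, and $a_0=0$. Denote $p_y:=\Pb[Y=y]$, $q_n:=\Pb[Y>n]$ and $\mu:=\Eb[Y]$. Throughout, we assume $\mu<\infty$ and $p_1<1$.

The link is that of~\cite{WFY}. It carries one update at a time, and a transmission occupies $d\geq2$ consecutive slots. An update can only be started in its arrival slot. If the link is busy at that moment, the source either {\it switches} to the new update and loses the old one, or {\it skips} the new update. Let $\Delta(t)$ be the AoI at the beginning of slot $t$. It drops to $d$ after each delivery, and otherwise grows by one per slot. At the beginning of slot $1$, the link is free and $\Delta(1)=d$.

A {\it penalty} is a nondecreasing function $f:\{d,d+1,\ldots\}\to[0,\infty)$. Define
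\begin{align*}
R(T):=\sum_{t=1}^{T}f(\Delta(t)),\qquad F(x):=\sum_{n=0}^{x-1}f(d+n).
\end{align*}
An {\it epoch} is the interval between two successive deliveries, and an epoch of length $x$ costs $F(x)$. Note that $F$ is convex and $F(0)=0$. The penalty $f(\delta)=\delta+\frac12$ gives $F(x)=dx+x^2/2$, which is the AoI cost used in~\cite{WFY}.

Let $\Pi$ be the set of all online policies. They may use the entire past and a random seed independent of the arrivals. They may also leave a free link unused, or abandon a transmission. Our problem is
\begin{align}\label{eqn:opt}
\min_{\pi\in\Pi}\ \bar R(\pi),\qquad \bar R(\pi):=\limsup_{T\to\infty}\Eb\left[\frac{R(T)}{T}\right].
\end{align}

Let $r_n$ be the probability that $a_k=n$ for some $k\geq 0$, so that $r_0=1$ and $r_1=p_1$.

\begin{Definition}[Bursty Arrivals]
The arrivals are bursty if $r_0\geq r_1\geq r_2\geq\cdots$.
\end{Definition}

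In steady state, the arrival indicators have covariance $(r_n-1/\mu)/\mu$ at lag $n$. Thus, bursty means that the autocorrelation is nonincreasing. Let $b_n:=r_{n-1}-r_n$. Conditioning on the last $a_k\leq n$ gives $\sum_{j=0}^n r_jq_{n-j}=1$. Subtracting the same identity for $n-1$, we obtain
\begin{align}\label{eqn:qb}
q_n=\sum_{j=1}^{n}b_jq_{n-j},\qquad n\geq1.
\end{align}

\textbf{Remark:} Kaluza's theorem~\cite{Kaluza} states that if $q_0=1$, $q_n>0$ and $q_n^2\leq q_{n-1}q_{n+1}$ for all $n\geq1$, then the numbers $b_n$ determined by (\ref{eqn:qb}) are nonnegative. See~\cite{Brown} for the continuous-time analogue. Hence, all interarrival laws with a nonincreasing failure rate are bursty. Examples are geometric laws and their mixtures, Pareto laws $q_n=(1+n)^{-c}$ with $c>1$, and Weibull laws with shape parameter at most one.

Some of our lemmas do not need burstiness. For them, we only assume
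\begin{align}\label{eqn:standing}
\alpha:=\Pb[Y<d]<1,\quad \Eb[F(x+Y)]<\infty\ \ \forall x\geq0.
\end{align}
For bursty arrivals, (\ref{eqn:standing}) follows from $\Eb[F(Y)]<\infty$. Indeed, $b_1=q_1>0$, so (\ref{eqn:qb}) gives $q_{n+x}\geq q_1^xq_n$. Therefore $q_{d-1}>0$, and
\begin{align*}
\Eb[F(x+Y)]-F(x)&=\sum_{n\geq0}q_nf(d+x+n)\\
&\leq q_1^{-x}\,\Eb[F(Y)].
\end{align*}
If $\Eb[F(Y)]=\infty$, every policy has infinite cost, since even a link that delivered all updates would pay $F(Y_k)$ between successive deliveries.

\section{Structure of the Optimal Policy}\label{sec:structure}
We assume (\ref{eqn:standing}) in this section. Call a policy {\it work-conserving} if it starts every update that finds the link free, and interrupts a transmission only to switch. The first lemma is a sample path version of~\cite[Lemma~1]{WFY}.

\begin{Lemma}\label{lemma:idle}
For every $\pi\in\Pi$, there is a work-conserving $\pi'\in\Pi$ whose AoI is no larger in any slot.
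\end{Lemma}
\begin{Proof}
Let $\pi'$ simulate $\pi$, and start an update exactly when $\pi$ starts it or its own link is free. If $\pi$ delivers the update of slot $t$, it starts nothing in slots $t+1,\ldots,t+d-1$. Then $\pi'$ delivers this update as well.
\end{Proof}

Under a work-conserving policy, a busy link has a {\it state} $(x,u)$. Here, $u\in\{0,\ldots,d-1\}$ is the age of the update on the link, and $x\geq d$ is its time stamp minus that of the last delivered update. If the update arrived in slot $i$ of the epoch, then in slot $j$ of the epoch we have
\begin{align}\label{eqn:ij}
x=d+i-1,\qquad u=j-i.
\end{align}
A work-conserving policy is {\it stationary} if each decision is a deterministic function of the state that the arrival finds. The next two notions come from~\cite{WFY}, except that we do not require the deliveries to form a renewal process.

\begin{Definition}[Sequential Switching Policy]
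A work-conserving policy is a sequential switching (SS) policy if it never switches after a skip in the same epoch.
\end{Definition}

\begin{Definition}[Multiple-Threshold Policy]
A work-conserving policy has thresholds $\tau_1,\ldots,\tau_K$, $0\leq K<\infty$, if it switches from an update of slot $i$ of an epoch to one of slot $j$ exactly when $i\leq K$ and $j\leq\tau_i$. It is ordered if the thresholds can be chosen with $\tau_1\geq\cdots\geq\tau_K$.
\end{Definition}

Every multiple-threshold policy is stationary and SS. Our plan is to solve the average cost optimality equations of the SS class, and then to show that no other policy does better. The use of relative values for this purpose is standard~\cite{Puterman}. The main new step is Lemma~\ref{lemma:concave}.

For a real number $\beta$, let $\varphi(x):=F(x)-\beta x$. For $0\leq u<d$, let $Z_u$ be the first term of the sequence $u+a_1,u+a_2,\ldots$ that is at least $d$. By (\ref{eqn:standing}), $Z_u$ and $F(Z_u)$ are integrable. A {\it solution} consists of a number $\beta$, a bounded function $g$ on $\{d,d+1,\ldots\}$, and a function $V$ on $\{0,1,\ldots\}$, such that $V(0)=0$ and
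\begin{align}
V(x)&=\varphi(x)-g(x), && x\geq d,\label{eqn:V1}\\
V(u)&=\Eb[V(Z_u)], && 0\leq u<d,\label{eqn:V2}\\
g(x)&=\sum_{u=1}^{d-1}p_u\Gamma(x,u)^+, && x\geq d,\label{eqn:g}
\end{align}
where $z^+:=\max\{z,0\}$ and, for $x\geq d$ and $1\leq u<d$,
\begin{align}\label{eqn:Gamma}
\Gamma(x,u):=\varphi(x)+V(u)-V(x+u).
\end{align}
When an arrival finds state $(x,u)$, completing the old update has relative cost $\varphi(x)+V(u)$, and switching has relative cost $V(x+u)$. Thus $\Gamma$ is the gain from switching. Conditioning on $Y_1$ in (\ref{eqn:V2}) gives
\begin{align}\label{eqn:harmonic}
V(u)=\Eb[V(u+Y)],\qquad 0\leq u<d.
\end{align}

\begin{Lemma}\label{lemma:exist}
A solution exists. In every solution, $g$ is nonnegative and nonincreasing, and $\Gamma(x,u)$ is nonincreasing in $x$. In particular, $\Gamma^+$ is bounded.
\end{Lemma}
\begin{Proof}
For a bounded function $w$ on $\{d,d+1,\ldots\}$, define
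\begin{align*}
(\Bc_\beta w)(x):=\sum_{u=1}^{d-1}p_u\max\big\{&\Eb[w(Z_u)-\varphi(Z_u)],\\
&\varphi(x)-\varphi(x+u)+w(x+u)\big\}.
\end{align*}
By convexity, $\varphi(x)-\varphi(x+u)$ is nonincreasing in $x$, so $\Bc_\beta w$ is bounded. The map $\Bc_\beta$ is a contraction with modulus $\alpha$ in the supremum norm, and it is Lipschitz in $\beta$, uniformly in $w$. Its fixed point $w_\beta$ is therefore continuous in $\beta$, and so is
\begin{align*}
c(\beta):=\Eb\big[(\varphi(Y)-w_\beta(Y))\lv_{Y\geq d}\big].
\end{align*}
For $\beta=0$, $\varphi$ is nonnegative and nondecreasing. Then $\Bc_0$ preserves the set $\{w\leq0\}$, so $w_0\leq 0$ and $c(0)\geq0$. For large $\beta$, all $\Eb[\varphi(Z_u)]$ are negative. Then $\Bc_\beta$ preserves $\{w\geq0\}$, and $c(\beta)\leq\Eb[\varphi(Y)\lv_{Y\geq d}]<0$. We can thus fix $\beta$ with $c(\beta)=0$.

Let $U(x):=\varphi(x)-w_\beta(x)$ for $x\geq d$, and $U(u):=\Eb[U(Z_u)]$ for $u<d$. Since $c(\beta)=0$, we have $U(0)=\Eb[U(Y)]=\sum_{u=1}^{d-1}p_uU(u)$. Adding this to $w_\beta=\Bc_\beta w_\beta$ gives
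\begin{align*}
w_\beta(x)+U(0)=\sum_{u=1}^{d-1}p_u\big[\varphi(x)+U(u)-U(x+u)\big]^+.
\end{align*}
Hence $V:=U-U(0)$ and $g:=w_\beta+U(0)$ form a solution.

Now take any solution, and write
\begin{align}
\Gamma(x,u)&=e(x,u)+g(x+u),\label{eqn:split}\\
e(x,u)&:=V(u)+\varphi(x)-\varphi(x+u).\nonumber
\end{align}
The function $e$ is nonincreasing in $x$. With $e$ held fixed, the right side of (\ref{eqn:g}) is a contraction in $g$ that preserves the bounded, nonnegative, nonincreasing functions. Its unique bounded fixed point $g$ is such a function, and the claim on $\Gamma$ follows from (\ref{eqn:split}).
\end{Proof}

Fix a solution. We next express the cost of an arbitrary work-conserving policy in terms of $\Gamma$. Let $(x_k,u_k)$ be the state just after the $k$th arrival has been handled. The initial condition corresponds to $(x_0,u_0):=(d,d-1)$. The $k$th arrival finds the link busy exactly when $u_{k-1}+Y_k<d$. In that case, let $\Gamma_k:=\Gamma(x_{k-1},u_{k-1}+Y_k)$, and let $I_k$ be the indicator of a switch. Otherwise, let $\Gamma_k=I_k=0$. Define
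\begin{align}\label{eqn:lambda}
\lambda_k:=\Gamma_k^+\lv_{u_{k-1}=0}-\Gamma_kI_k,\qquad \Lambda_n:=\sum_{k=1}^n\lambda_k.
\end{align}

\begin{Lemma}\label{lemma:cost}
Under any work-conserving policy $\pi$, almost surely,
\begin{align}\label{eqn:cost}
\liminf_{T\to\infty}\frac{R(T)}{T}=\beta+\frac1\mu\liminf_{n\to\infty}\frac{\Lambda_n}{n},
\end{align}
and the same holds with $\limsup$ on both sides. If, in addition, all $\lambda_k\leq0$ and $\limsup_n\Lambda_n/n\leq-\epsilon$ almost surely for a constant $\epsilon\geq0$, then $\bar R(\pi)\leq\beta-\epsilon/\mu$.
\end{Lemma}
\begin{Proof}
Let $T_k:=a_k-u_k+d-1$, the slot in which the update on the link is due to finish. The sequence $T_k$ is nondecreasing, and $a_k\leq T_k<a_k+d$. Decisions after the $k$th arrival do not affect the AoI up to slot $T_k$. Let $C_k:=R(T_k)-\beta T_k$, and write $x=x_{k-1}$, $u=u_{k-1}+Y_k$. There are three cases.
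\begin{itemize}
\item If $u\geq d$, the new state is $(u,0)$, and $C_k-C_{k-1}=\varphi(u)$.
\item After a skip, the new state is $(x,u)$, and $C_k=C_{k-1}$.
\item After a switch, the new state is $(x+u,0)$, and $C_k-C_{k-1}=\varphi(x+u)-\varphi(x)$.
\end{itemize}
Define $\Phi_k:=C_k+V(u_k)-g(x_k)\lv_{u_k=0}$. In all three cases, $\Phi_k=C_{k-1}+V(u)-\Gamma_kI_k$. Therefore $\Phi_k-\Phi_{k-1}=\lambda_k+m_k$, where
\begin{align*}
m_k:={}&V(u_{k-1}+Y_k)-V(u_{k-1})\\
&+\big(g(x_{k-1})-\Gamma_k^+\big)\lv_{u_{k-1}=0}.
\end{align*}
Since $|\Phi_k-C_k|$ is bounded by a constant,
\begin{align}\label{eqn:identity}
R(T_n)=\beta T_n+\Lambda_n+\sum_{k=1}^nm_k+O(1).
\end{align}

Let $\Fc_k$ be generated by the seed and $Y_1,\ldots,Y_k$. By (\ref{eqn:g}) and (\ref{eqn:harmonic}), $\Eb[m_k|\Fc_{k-1}]=0$. By (\ref{eqn:standing}), $|m_k|\leq\xi(Y_k)$ for a fixed function $\xi$ with $\Eb[\xi(Y)]<\infty$. Split $m_k$ into $m_k\lv_{Y_k\leq M}$ and $m_k\lv_{Y_k>M}$, and subtract from each part its conditional mean. The first parts are bounded martingale differences, so their average tends to zero. By the strong law, the average of the second parts is asymptotically at most $2\Eb[\xi(Y)\lv_{Y>M}]$ in absolute value. Letting $M\to\infty$, we get $\sum_{k\leq n}m_k=o(n)$ almost surely. As $T_n/n\to\mu$ and $R$ is nondecreasing, (\ref{eqn:identity}) implies (\ref{eqn:cost}) and its $\limsup$ version.

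For the last claim, note that the $\lambda_k$ are now bounded, because $\Gamma^+$ is. The stopping time $\nu:=\min\{n:a_n\geq T\}$ is at most $T$, and $T_\nu\geq T$. Optional stopping in (\ref{eqn:identity}) gives
\begin{align*}
\Eb[R(T)]\leq\beta\,\Eb[T_\nu]+\Eb[\Lambda_\nu]+O(1).
\end{align*}
By Wald's identity and the elementary renewal theorem, $\Eb[T_\nu]/T\to1$. Since $\nu/T\to1/\mu$ almost surely, Fatou's lemma applied to $-\Lambda_\nu/T\geq0$ gives $\limsup_T\Eb[\Lambda_\nu]/T\leq-\epsilon/\mu$.
\end{Proof}

\textbf{Remark:} For Bernoulli arrivals, the law of $Z_u$ does not depend on $u$, so $V(0)=\cdots=V(d-1)=0$ and the epochs decouple. In general, these values depend on the whole future of the controlled system. The next lemma determines their shape.

\begin{Lemma}\label{lemma:concave}
If the arrivals are bursty, then $V$ is nonincreasing and concave on $\{0,1,\ldots,d\}$.
\end{Lemma}
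\begin{Proof}
Define $G(x):=\Eb[V(x+Y)]-V(x)$ for $x\geq0$. We first show that $G$ is nonnegative and nondecreasing. By (\ref{eqn:harmonic}), $G(x)=0$ for $x<d$. For $x\geq d$, let
\begin{align*}
H(x,y)&:=V(x+y)-\varphi(x)\\
&=\varphi(x+y)-\varphi(x)-g(x+y),
\end{align*}
which is nondecreasing in $x$ by Lemma~\ref{lemma:exist}. We have $G(x)=\Eb[H(x,Y)]+g(x)$, and $\Gamma(x,y)=V(y)-H(x,y)$ for $y<d$. Thus (\ref{eqn:g}) gives
\begin{align*}
G(x)=\sum_{y<d}p_y\max\{V(y),H(x,y)\}+\sum_{y\geq d}p_yH(x,y),
\end{align*}
so $G$ is nondecreasing for $x\geq d$. Since $\varphi$ is convex with $\varphi(0)=0$, and $g$ is nonincreasing, for $y\geq d$ we have
\begin{align*}
H(x,y)\geq\varphi(y)-g(y)=V(y).
\end{align*}
Hence $G(x)\geq\Eb[V(Y)]=V(0)=0$, as required.

Next, we recover the increments $v(x):=V(x+1)-V(x)$ from $G$. We have $G(x)=\sum_{n\geq0}q_nv(x+n)$. This series converges absolutely by (\ref{eqn:standing}), because $|v(x)|\leq f(d+x)+O(1)$. As all $b_j\geq0$, Fubini's theorem and (\ref{eqn:qb}) give
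\begin{align*}
\sum_{j\geq1}b_jG(x+j)&=\sum_{n\geq1}v(x+n)\sum_{j=1}^nb_jq_{n-j}\\
&=G(x)-v(x).
\end{align*}
For $0\leq u<d$, where $G(u)=0$, this becomes
\begin{align*}
v(u)=-\sum_{j\geq1}b_jG(u+j).
\end{align*}
The right side is nonpositive and nonincreasing in $u$.
\end{Proof}

A policy outside the SS class can skip an arrival and still switch to the following one. The expected gain available from doing so is
\begin{align*}
J(x,u):=\sum_{y=1}^{d-1-u}p_y\Gamma(x,u+y)^+,\qquad 1\leq u<d.
\end{align*}

\begin{Lemma}\label{lemma:ssp}
If the arrivals are bursty, then $\Gamma(x,u)/u$ is nonincreasing in $u$. Moreover, $J(x,u)\leq\Gamma(x,u)^+$, with strict inequality when $\Gamma(x,u)>0$.
\end{Lemma}
\begin{Proof}
By Lemma~\ref{lemma:concave}, $e(x,\cdot)$ is concave on $\{0,\ldots,d-1\}$, and $e(x,0)=0$. Hence $e(x,u)/u$ is nonincreasing. So is $g(x+u)/u$, and the first claim follows from (\ref{eqn:split}). For the second claim, we distinguish two cases.

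Suppose $e(x,u)\leq0$. By concavity, $e(x,\cdot)$ is nonincreasing from $u$ onward. Then $\Gamma(x,u+y)\leq\Gamma(x,u)$, and $J(x,u)\leq\alpha\Gamma(x,u)^+$.

Suppose $e(x,u)>0$. Concavity and $V(0)=0$ give $V(u+y)\leq V(u)+V(y)$ for $u+y<d$. By (\ref{eqn:Gamma}),
\begin{align*}
\Gamma(x,u+y)\leq e(x,u)+\Gamma(x+u,y).
\end{align*}
Using (\ref{eqn:g}) at $x+u$, we obtain $J(x,u)\leq\alpha e(x,u)+g(x+u)<\Gamma(x,u)$.
\end{Proof}

\begin{Theorem}\label{thm:main}
Let the arrivals be bursty, with $\mu<\infty$ and $p_1<1$, and let $f$ be a penalty with $\Eb[F(Y)]<\infty$. Take any solution, and let $\pi^*$ be the stationary policy that switches exactly when $\Gamma(x,u)>0$.
\begin{itemize}
\item[(a)] The policy $\pi^*$ is optimal in $\Pi$, and $\bar R(\pi^*)=\beta$. Moreover, $R(T)/T\to\beta$ almost surely under $\pi^*$, while $\liminf_T R(T)/T\geq\beta$ almost surely under every $\pi\in\Pi$.
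\item[(b)] The policy $\pi^*$ is a multiple-threshold policy, and hence an SS policy, with
\begin{align}\label{eqn:windows}
d-1\geq\tau_1-1\geq\tau_2-2\geq\cdots\geq\tau_K-K\geq1.
\end{align}
Here, $K$ is the number of $x\geq d$ with $f(d+x)<\beta+V(1)$, which is finite.
\item[(c)] If $p_y>0$ for all $y\geq 1$, then every optimal stationary policy switches where $\Gamma>0$ and skips where $\Gamma<0$.
\item[(d)] If the arrivals are Bernoulli, then $\pi^*$ is ordered.
\end{itemize}
\end{Theorem}
\begin{Proof}
We start with (b). By Lemma~\ref{lemma:ssp}, there is a window $\theta(x)\in\{0,\ldots,d-1\}$ such that $\Gamma(x,u)>0$ exactly when $u\leq\theta(x)$. By Lemma~\ref{lemma:exist}, $\theta$ is nonincreasing. Denote
\begin{align*}
s_x:=\varphi(x+1)-\varphi(x)=f(d+x)-\beta.
\end{align*}
If $s_x<V(1)$, then $\Gamma(x,1)\geq e(x,1)>0$, so $\theta(x)\geq1$. If $s_x\geq V(1)$, then $e(x,u)\leq ue(x,1)\leq0$, and thus $\Gamma(x,u)\leq g(x)$ for all $u$. Now (\ref{eqn:g}) gives $g(x)\leq\alpha g(x)$, so $g(x)=0$ and $\theta(x)=0$.

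If $K$ were infinite, then $s_x<V(1)\leq0$ for all $x\geq0$. This would give $V(x)\leq\varphi(x)<0$ for all $x\geq d$, contradicting $\Eb[V(Z_0)]=0$. In view of (\ref{eqn:ij}), part (b) holds with $\tau_i:=i+\theta(d+i-1)$.

We turn to (a). Under $\pi^*$, we have $\Gamma_kI_k=\Gamma_k^+$, and $I_k=0$ whenever $u_{k-1}>0$, as $\pi^*$ is SS. Hence all $\lambda_k=0$. Lemma~\ref{lemma:cost} shows that $R(T)/T\to\beta$ almost surely, and that $\bar R(\pi^*)\leq\beta$.

Now take any $\pi\in\Pi$, which we may assume to be work-conserving by Lemma~\ref{lemma:idle}. We can rewrite (\ref{eqn:lambda}) as
\begin{align*}
\lambda_k=\Gamma_k^+-\Gamma_kI_k-\Gamma_k^+\lv_{u_{k-1}>0}.
\end{align*}
The last term is bounded, and its mean given $\Fc_{k-1}$ is $J(x_{k-1},u_{k-1})\lv_{u_{k-1}>0}$. Replacing it by this mean changes $\Lambda_n$ by $o(n)$ almost surely. For $k\geq1$, $u_k>0$ means that arrival $k$ was skipped, and then $\Gamma_k=\Gamma(x_k,u_k)$. Shifting the index of the $J$ terms by one, we obtain $\Lambda_n=\sum_{k\leq n}\ell_k+o(n)$, where
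\begin{align*}
\ell_k:=\begin{cases}
\Gamma_k^+-\Gamma_k & \text{for a switch},\\
\Gamma(x_k,u_k)^+-J(x_k,u_k) & \text{for a skip},\\
0&\text{if the link is free}.
\end{cases}
\end{align*}
By Lemma~\ref{lemma:ssp}, $\ell_k\geq0$. Then (\ref{eqn:cost}) gives $\liminf_T R(T)/T\geq\beta$ almost surely, and Fatou's lemma gives $\bar R(\pi)\geq\beta$.

For (c), suppose that a stationary policy $\pi$ violates the stated rule at $(x,u)$. By Lemma~\ref{lemma:ssp}, $\ell_k$ equals a fixed positive number whenever arrival $k$ finds this state. That happens each time $(Y_{k-2},Y_{k-1},Y_k)=(d,x,u)$, a pattern with frequency $p_dp_xp_u>0$. By (\ref{eqn:cost}) and Fatou's lemma, $\bar R(\pi)>\beta$.

For (d), recall that $V(u)=0$ for $u<d$. If $\theta(x+1)\geq1$, then $s_x\leq s_{x+1}<0$, so
\begin{align*}
\Gamma(x,u+1)=\Gamma(x+1,u)-s_x>\Gamma(x+1,u)
\end{align*}
for $1\leq u\leq d-2$. Thus $\theta(x)\geq\min\{\theta(x+1)+1,d-1\}$, i.e., $\tau_i\geq\tau_{i+1}$ unless $\tau_i=i+d-1$. The indices with $\tau_i=i+d-1$ form an initial segment, and raising their thresholds to $K+d$ changes no decision.
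\end{Proof}

With $f(\delta)=\delta+\frac12$, parts (a), (b) and (d) recover the threshold structure of~\cite[Theorem~2]{WFY}, without the restriction to uniformly bounded policies. Lemma~\ref{lemma:cost} also provides a test for the failure of sequential switching, which we use in Sec.~\ref{sec:markov} for arrivals that are not bursty.

\begin{Lemma}\label{lemma:fail}
Let $d\geq3$, $p_1>0$ and $q_d>0$. If a solution has $\Gamma(x,u)>0$ exactly at $(x,u)=(d,2)$, then no SS policy is optimal.
\end{Lemma}
\begin{Proof}
An SS policy switches only when $u_{k-1}=0$, so all its $\lambda_k$ are nonnegative. By (\ref{eqn:cost}) and Fatou's lemma, its cost is at least $\beta$.

Consider instead the stationary policy that switches only at $(d,2)$. It has $\lambda_k=-\Gamma_k^+\lv_{u_{k-1}>0}\leq0$. Suppose an interarrival time larger than $d$ is followed by $d+2$ interarrival times equal to one. The first of these arrivals is started with $x>d$, and is delivered. The arrival $d$ slots later is started with $x=d$. The policy then skips at $(d,1)$ and switches at $(d,2)$, which gives $\lambda_k=-\Gamma(d,2)$. This pattern has positive frequency, so the cost is below $\beta$ by Lemma~\ref{lemma:cost}.
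\end{Proof}

\section{Scheduling under Markov Arrivals}\label{sec:markov}
\subsection{Sharpness of the structure}
Let the arrival indicators form a two-state Markov chain with stationary arrival rate $p$ and lag-one correlation $\rho$. This is a renewal process with
\begin{align*}
r_n=p+(1-p)\rho^n.
\end{align*}
An arrival follows an arrival with probability $r_1$, and follows an empty slot with probability $\gamma:=p(1-\rho)$. We assume $0<r_1<1$ and $0<\gamma<1$, so that $p_y>0$ for all $y$. The arrivals are bursty exactly when $\rho\geq0$, and Bernoulli exactly when $\rho=0$.

Let $W$ be geometric on $\{1,2,\ldots\}$ with parameter $\gamma$. Then $Z_u$ equals $d$ with probability $r_{d-u}$, and is otherwise distributed as $d+W$. With
\begin{align}\label{eqn:kappa}
\kappa:=\Eb[V(d+W)]-V(d),
\end{align}
equation (\ref{eqn:V2}) reads $V(u)=V(d)+(1-r_{d-u})\kappa$. Hence (\ref{eqn:V2}) and $V(0)=0$ together are equivalent to
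\begin{align}\label{eqn:h}
V(u)=\kappa h(u),\quad h(u):=r_d-r_{d-u},\quad 0\leq u\leq d.
\end{align}
This allows us to choose $\Gamma$ first, and to find the penalty afterwards.

\begin{Lemma}\label{lemma:design}
Let $(s_x)_{x\geq d}$ be bounded and nondecreasing, and let a bounded function $g$ satisfy (\ref{eqn:g}) with
\begin{align}\label{eqn:design}
\Gamma(x,u)=h(u)-\sum_{n=0}^{u-1}s_{x+n}+g(x+u).
\end{align}
Suppose that
\begin{align}
&g(d)-ds_d\leq1-r_d,\label{eqn:D1}\\
&\sum_{n\geq0}(1-\gamma)^ns_{d+n}+g(d)-\Eb[g(d+W)]=1.\label{eqn:D2}
\end{align}
Then some bounded penalty has a solution with this $\Gamma$.
\end{Lemma}
\begin{Proof}
Put $s_x:=(g(d)-1+r_d)/d$ for $0\leq x<d$. By (\ref{eqn:D1}), the extended sequence is nondecreasing. Let $\beta:=-s_0$ and $f(d+x):=s_x+\beta$. Then $f$ is a bounded penalty, and $\varphi$ has increments $s_x$. Define $V:=\varphi-g$ on $x\geq d$, and $V:=h$ below $d$. We have $V(d)=r_d-1=h(d)$, and (\ref{eqn:D2}) says that $\kappa=1$. Thus (\ref{eqn:h}) holds, and (\ref{eqn:design}) coincides with (\ref{eqn:Gamma}).
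\end{Proof}

For $\rho>0$, we apply the lemma as follows. Choose $L>d$ and $s_d\leq\cdots\leq s_{L-1}<0$. Set $s_x=0$ for $L\leq x<L+d$, and $s_x=\sigma\geq0$ for $x\geq L+d$. Since $h(u)<0$ for $u\geq1$, (\ref{eqn:g}) holds for $x\geq L$ with $g=0$, and $\Gamma<0$ there. For $x<L$, $g$ and $\Gamma$ are determined by backward recursion, and do not depend on $\sigma$. If (\ref{eqn:D1}) holds, the left side of (\ref{eqn:D2}) is at most $g(d)<1$ when $\sigma=0$. It is affine in $\sigma$ with a positive slope, so it equals one for some $\sigma>0$. Therefore, only (\ref{eqn:D1}) needs to be checked.

\begin{Theorem}\label{thm:converse}
Let $d\geq2$, $K\geq1$, and let $\tau_1,\ldots,\tau_K$ be any integers that satisfy (\ref{eqn:windows}). Consider Markov arrivals with $0<p<1$ and with $\rho>0$ so small that
\begin{align}\label{eqn:small}
(K+d)\sqrt\rho\leq(1-p)(1-\rho).
\end{align}
Then there is a bounded penalty for which the policy with thresholds $\tau_1,\ldots,\tau_K$ is the only optimal stationary policy.
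\end{Theorem}
\begin{Proof}
Let $L:=d+K$ and $\theta(d+i-1):=\tau_i-i$. Use the construction above with
\begin{align*}
s_x:=-\rho^{\,d-\theta(x)-1/2},\qquad d\leq x<L.
\end{align*}
By (\ref{eqn:windows}), these numbers are nondecreasing, and $|s_x|\leq\sqrt\rho$. Since $h\leq0$, backward induction in (\ref{eqn:g}) and (\ref{eqn:design}) shows that $0\leq g(x)\leq\sum_{n=x}^{L-1}|s_n|$. Consequently,
\begin{align}\label{eqn:sandwich}
|s_x|\leq\Gamma(x,u)+|h(u)|\leq K|s_x|,\qquad x<L.
\end{align}
Note that $|h(u)|=(1-p)(1-\rho^u)\rho^{d-u}$. If $u\leq\theta(x)$, then $|h(u)|\leq\sqrt\rho\,|s_x|$, so $\Gamma(x,u)>0$ by (\ref{eqn:sandwich}). If $u>\theta(x)$, then (\ref{eqn:small}) gives
\begin{align*}
|h(u)|\geq(1-p)(1-\rho)|s_x|/\sqrt\rho>K|s_x|,
\end{align*}
so $\Gamma(x,u)<0$. Finally,
\begin{align*}
g(d)-ds_d\leq(K+d)\sqrt\rho\leq(1-p)(1-\rho^d)=1-r_d,
\end{align*}
which is (\ref{eqn:D1}). The result follows from Lemma~\ref{lemma:design} and parts (a) and (c) of Theorem~\ref{thm:main}.
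\end{Proof}

Theorem~\ref{thm:converse} shows that (\ref{eqn:windows}) cannot be strengthened, even for arrivals that are arbitrarily close to Bernoulli. We now fix the arrival process.

\begin{Theorem}\label{thm:markov}
Fix a two-state Markov arrival process with $0<r_1<1$ and $0<\gamma<1$.
\begin{itemize}
\item[(a)] An optimal SS policy exists for every $d\geq2$ and every bounded penalty if and only if $\rho\geq0$.
\item[(b)] An optimal ordered policy exists for every $d\geq2$ and every bounded penalty if and only if $\rho=0$.
\end{itemize}
\end{Theorem}
\begin{Proof}
Both conditions are sufficient by Theorem~\ref{thm:main}.

Suppose $\rho<0$, and take $d=3$. Then $h(1)=r_3-r_2<0$ and $h(2)=r_3-r_1>0$. Since $r_1=\gamma+\rho<\gamma$ and $r_3=r_2r_1+(1-r_2)\gamma$, we have $h(2)<\gamma$. Let $s_3=s_4=0$, and for $x\geq5$ let
\begin{align*}
s_x=\frac{\gamma\,(1-p_2h(2))}{(1-\gamma)^2}>\frac{\gamma}{1-\gamma}>h(2).
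\end{align*}
Let $g(3)=p_2h(2)$, and $g(x)=0$ for $x\geq4$. Then (\ref{eqn:design}) is positive exactly at $(3,2)$, and both (\ref{eqn:g}) and (\ref{eqn:D2}) hold. If $Y_1=2$ and $Y_2\geq2$, there is no arrival in slot $3$. Thus $g(3)\leq p_2(1-p_1)\leq1-r_3$, which is (\ref{eqn:D1}). By Lemmas~\ref{lemma:fail} and~\ref{lemma:design}, there is a bounded penalty for which no SS policy, and hence no ordered policy, is optimal.

Suppose $\rho>0$, and take any $d\geq3$. Then $h$ is strictly decreasing and strictly concave, with $h(0)=0$. Use the construction that follows Lemma~\ref{lemma:design}, with $L=d+2$ and $s_d=s_{d+1}=h(1)-\epsilon$. For small $\epsilon>0$ and $2\leq u<d$,
\begin{align*}
\Gamma(d+1,u)&=h(u)-h(1)+\epsilon<0,\\
\Gamma(d,u)&=h(u)-2h(1)+2\epsilon<0,
\end{align*}
while $\Gamma(d+1,1)=\epsilon$ and $\Gamma(d,1)=(1+p_1)\epsilon$. Hence $g(d)\leq2\epsilon$. Since $-dh(1)<-h(d)=1-r_d$, (\ref{eqn:D1}) holds for small $\epsilon$. By Theorem~\ref{thm:main}(c), every optimal stationary policy skips at $(i,j)=(1,3)$ and switches at $(i,j)=(2,3)$. This requires $\tau_1<3\leq\tau_2$.
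\end{Proof}

\subsection{Numerical results}
The penalties above were chosen to suit the arrivals. We finish with two examples for the AoI cost of~\cite{WFY}, where $\varphi(x)=x^2/2-\eta x$ with $\eta:=\beta-d$. Once the windows are guessed, the equations for a solution become a finite linear system. The guess is confirmed if the resulting $\Gamma$ has the matching signs, so the AoI need not be truncated.

First, we show that the thresholds can increase. Take Markov arrivals with $p=1/6$, $\rho=2/5$, and let $d=3$. Then $\gamma=0.1$, $(p_1,p_2)=(0.5,0.05)$ and $(r_1,r_2,r_3)=(0.5,0.3,0.22)$. By (\ref{eqn:h}), $e(x,u)=c_u-ux$, where
\begin{align*}
c_1=\eta-0.5-0.08\kappa,\qquad c_2=2\eta-2-0.28\kappa.
\end{align*}
Guess the windows $2,1,1,1$ at $x=3,4,5,6$, and zero afterwards. Then (\ref{eqn:g}) gives
\begin{align*}
g(6)&=0.5c_1-3,& g(5)&=0.75c_1-4,\\
g(4)&=0.875c_1-4,& g(3)&=0.975c_1+0.05c_2-4.
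\end{align*}
The remaining conditions in (\ref{eqn:kappa}) and (\ref{eqn:h}) are $V(3)=-0.78\kappa$ and $\Eb[V(3+W)]=0.22\kappa$. With exact coefficients, they read
\begin{align*}
4.075\,\eta-0.872\,\kappa&=9.0875,\\
13.1955\,\eta+0.20436\,\kappa&=130.60075.
\end{align*}
Thus $\eta\approx9.380$, $\kappa\approx33.412$, $c_1\approx6.207$ and $c_2\approx7.404$. We find that $\Gamma(x,1)$ is positive for $x\leq6$, that $\Gamma(3,2)$ is positive, and that all other values are negative, which confirms the guess. The minimum average AoI is about $12.380$, and the only optimal stationary policy has
\begin{align*}
(\tau_1,\tau_2,\tau_3,\tau_4)=(3,3,4,5).
\end{align*}
It skips at $(i,j)=(2,4)$ and switches at $(3,4)$, so it is not ordered.

Second, we show that burstiness cannot be dropped from Theorem~\ref{thm:main}, even for this cost. Let $d=4$, and let $Y$ equal $1$, $3$, $8$ with probabilities $\frac14$, $\frac14$, $\frac12$. Here, $r_2=\frac1{16}<r_3=\frac{17}{64}$. Conditioning on the first step gives, for $u=0,1,2,3$,
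\begin{align*}
\Eb[Z_u]&=\tfrac{505}{64},\ \tfrac{121}{16},\ \tfrac{33}{4},\ 8,\\
\Eb[Z_u^2]&=\tfrac{8469}{128},\ \tfrac{2021}{32},\ \tfrac{597}{8},\ \tfrac{147}{2}.
\end{align*}
Take $g=0$ and $\eta=8469/2020$, and define $V$ by (\ref{eqn:V1}) and (\ref{eqn:V2}). Then $V(0)=0$, and
\begin{align*}
\Gamma(x,1)&=\tfrac{360}{101}-x,\qquad \Gamma(x,2)=\tfrac{920}{101}-2x,\\
\Gamma(x,3)&=\tfrac{1140}{101}-3x.
\end{align*}
For $x\geq4$, only $\Gamma(4,2)$ is positive. Since $p_2=0$, (\ref{eqn:g}) holds, and we have a solution. By Lemma~\ref{lemma:fail}, no SS policy minimizes the average AoI for these arrivals.

\end{document}
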